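# A Short Hardness Proof for Explanations of Monotonic Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One formal explanation of a monotonic classifier is easy to find, but finding many is hard. Marques-Silva et al. (2021) proved that it is NP-complete to decide whether a prediction on $N$ features has more than $N/2$ abductive explanations, and likewise for contrastive explanations. This paper gives a simpler proof. The classifier used only tests whether a set of vertices of a graph is large or contains an edge. Its explanations can be written down exactly, and one count settles both kinds. The proof also shows that hardness holds for classifiers given by a single quadratic inequality with nonnegative coefficients.

## 1 Introduction

Monotonicity makes classifiers easier to explain. If raising a feature never lowers the predicted class, then two evaluations decide whether the prediction is constant on a box of feature space. Marques-Silva et al. (2021) used this fact to compute one abductive explanation (AXp) or one contrastive explanation (CXp) with linearly many calls to the classifier.

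The same work shows that this tractability does not extend to enumeration. Its Theorem 3 states that deciding whether there are $\lfloor N/2\rfloor+1$ explanations of either kind is NP-complete. The proof encodes a restricted form of SAT in a monotonic classifier, and then translates between satisfying assignments and explanations.

This paper proves that theorem from Vertex Cover, adapting a device from the literature on monotone generation problems (see Section 3.2). The change has three benefits. First, no encoding is needed, because the features are the vertices of the graph. Second, the AXp's and the CXp's in question form one explicit family of sets, so a single count replaces the translations. Third, the hard classifiers are quadratic threshold functions, only one degree above a known tractable case.

Section 2 fixes the definitions. Section 3 states the theorem, illustrates the reduction and compares it with earlier work. Section 4 concludes. The complete proofs are in the appendix.

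## 2 Preliminaries

**Monotonic classification.** Let $\mathcal F=\{1,\dots,N\}$ be the set of features. Feature $i$ has a totally ordered domain $\mathbb D_i$, with least value $\lambda(i)$ and greatest value $\mu(i)$. A classifier is a map $\kappa$ from $\mathbb F=\mathbb D_1\times\dots\times\mathbb D_N$ to a totally ordered set of classes. It is *monotonic* if $\kappa(\mathbf a)\preccurlyeq\kappa(\mathbf b)$ whenever $\mathbf a\le\mathbf b$ in every coordinate.

An input consists of the domain bounds, a point $\mathbf v\in\mathbb F$, and a description of $\kappa$ that can be evaluated in polynomial time, such as a circuit. As in Marques-Silva et al. (2021), monotonicity is assumed of the input and does not have to be verified.

When features and classes are boolean, we identify a set $\mathcal S\subseteq\mathcal F$ with its indicator vector, and call $\mathcal S$ *true* if $\kappa(\mathcal S)=1$. Minimality always refers to inclusion.

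**Abductive and contrastive explanations.** An *AXp* of $\mathbf v$ (Shih et al., 2018; Ignatiev et al., 2019) is a minimal set $\mathcal S\subseteq\mathcal F$ such that

$$\kappa(\mathbf x)=\kappa(\mathbf v)\ \text{ for every }\mathbf x\in\mathbb F\text{ that agrees with }\mathbf v\text{ on }\mathcal S. \tag{1}$$

A *CXp* of $\mathbf v$ (Ignatiev et al., 2020) is a minimal set $\mathcal S\subseteq\mathcal F$ such that

$$\kappa(\mathbf x)\ne\kappa(\mathbf v)\ \text{ for some }\mathbf x\in\mathbb F\text{ that agrees with }\mathbf v\text{ outside }\mathcal S. \tag{2}$$

**Vertex Cover.** A *cover* of a simple graph is a set of vertices that meets every edge. Equivalently, its complement is *independent*, that is, contains no edge. The proofs use one external result: given a graph and an integer $k\ge0$, it is NP-complete to decide whether there is a cover with at most $k$ vertices (Karp, 1972).

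## 3 Explanations and Vertex Covers

This section presents the theorem and the classifier that proves it, and then discusses where the ideas come from.

### 3.1 Counting and Enumerating Explanations

**Theorem 1** (Marques-Silva et al., 2021, Theorem 3). *Given a monotonic classifier on $N$ features and a point $\mathbf v$, it is NP-complete to decide whether $\mathbf v$ has at least $\lfloor N/2\rfloor+1$ AXp's. The same holds for CXp's.*

The proof, given in the appendix, takes a graph with vertex set $\mathcal F$ and exactly $N/2$ edges, and defines the boolean classifier

$$\kappa(\mathcal S)=1\quad\Longleftrightarrow\quad \mathcal S\text{ contains an edge, or }|\mathcal S|\ge N-k. \tag{3}$$

Its minimal true sets are the $N/2$ edges and the complements of the covers of size $k$. These sets are both the AXp's of $\mathbf 1=(1,\dots,1)$ and the CXp's of $\mathbf 0=(0,\dots,0)$.

**Example 1.** Let $N=4$ and $k=1$. If the edges are $\{1,2\}$ and $\{2,3\}$, then the explanations are these two edges and $\{1,3,4\}$, the complement of the cover $\{2\}$. If the edges are $\{1,2\}$ and $\{3,4\}$, then no single vertex is a cover, and the two edges are the only explanations.

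The AXp's of a two-class linear classifier can be enumerated with polynomial delay (Marques-Silva et al., 2020). The form of (3) shows that this does not carry over to degree two, unless P = NP.

**Corollary 1.** *Theorem 1 holds for boolean classifiers that test one inequality $q(\mathbf x)\ge t$, where $q$ is a quadratic polynomial, and $t$ and all coefficients of $q$ lie in $\{0,\dots,N\}$. Unless P = NP, neither the AXp's nor the CXp's of these classifiers can be listed in time polynomial in the input size and the number of explanations.*

### 3.2 Related Work

The proof of Marques-Silva et al. (2021) restricts SAT to CNF formulas in which no literal occurs in every clause. It doubles the variables, rewrites the formula without negations, and adds one disjunct for each pair of opposite literals. A satisfying assignment is then mapped to a set of features, some subset of which is a new AXp. The converse needs its own argument, which is left to the reader, and the reasoning is repeated for CXp's. The present proof also normalizes its input, but it needs no doubling, rewriting, passage to a subset, converse translation or second pass. The two-point test used here for membership in NP is theirs, and is proved again in the appendix.

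The SAT approach goes back to Lawler et al. (1980), who studied the maximal sets of independence systems. It remains in use, for example for tree ensembles (Amadori et al., 2026). Marques-Silva et al. note that their AXp case also follows from a result of Babin and Kuznetsov (2011). Goldsmith et al. (2008) give related hardness results for prime implicants of monotone formulas.

The idea of making edges the easy solutions, and independent sets of a prescribed size the hard ones, is not new. I recall it from hardness proofs in monotone generation, in particular from Boros et al. (2002), who show that incrementally generating the maximal infeasible vectors of a monotone linear system is NP-hard. Indeed, the true sets of (3) are the complements of the infeasible 0/1 vectors of the system consisting of $\sum_i y_i\ge k+1$ and of $y_i+y_j\ge1$ for each edge $\{i,j\}$. The contribution of this paper is to turn that idea into a direct proof of Theorem 1, with its exact threshold and for both kinds of explanation.

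## 4 Conclusions & Discussion

This paper derives the hardness of finding many explanations from one count: the classifier (3) has one explanation per edge and one per cover of size $k$. The threshold $N/2$ arises because $m$ edges always fit on $2m$ vertices.

The two reductions prove the same theorem with different hard instances. The original one produces monotone formulas of constant depth, whereas (3) needs a counting test. In return, the present reduction gives the exact number of explanations and applies to quadratic threshold classifiers.

## A Appendix

**Theorem 1.** *Given a monotonic classifier on $N$ features and a point $\mathbf v$, it is NP-complete to decide whether $\mathbf v$ has at least $\lfloor N/2\rfloor+1$ AXp's. The same holds for CXp's.*

*Proof.* **Hardness.** Take a Vertex Cover instance with $m$ edges and bound $k$. We may assume $k<m$, since one endpoint from each edge always gives a cover. The edges have at most $2m$ endpoints and isolated vertices do not affect the answer, so we may take the vertex set to be $\mathcal F=\{1,\dots,N\}$ with $N=2m$. As in (3), let a set be true if it contains an edge or has at least $N-k$ elements. Supersets of true sets are true, so this classifier is monotonic, and it can be built in polynomial time.

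Since $N-k\ge2$, every edge is a minimal true set. Any other minimal true set must be independent. For an independent set and its subsets only size matters, so such a set is a minimal true set exactly when it has $N-k$ elements. Taking complements gives

$$\#\{\text{minimal true sets}\}=N/2+\#\{\text{covers of size }k\}.$$

This is at least $\lfloor N/2\rfloor+1$ exactly when the instance is positive, because a smaller cover can be enlarged to size $k$.

Now $\kappa(\mathbf 1)=1$ and $\kappa(\mathbf 0)=0$. The indicator vector of $\mathcal S$ is the least point that agrees with $\mathbf 1$ on $\mathcal S$, and the greatest point that agrees with $\mathbf 0$ outside $\mathcal S$. By monotonicity, condition (1) for $\mathbf v=\mathbf 1$ and condition (2) for $\mathbf v=\mathbf 0$ therefore both say that $\mathcal S$ is true. So the sets just counted are the AXp's of $\mathbf 1$ and also the CXp's of $\mathbf 0$, and both problems are NP-hard.

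**Membership.** Consider any monotonic $\kappa$ and any $\mathbf v$. The points that agree with $\mathbf v$ on $\mathcal S$ have a least element $\mathbf v_L$ and a greatest element $\mathbf v_U$, obtained by setting each other feature $i$ to $\lambda(i)$ and to $\mu(i)$, respectively. By monotonicity, $\mathcal S$ satisfies (1) if and only if $\kappa(\mathbf v_L)=\kappa(\mathbf v_U)$. Also, $\mathcal S$ satisfies (2) if and only if $\mathcal F\setminus\mathcal S$ fails (1). Both conditions pass to supersets, so minimality can be checked by deleting one feature at a time. Hence a list of $\lfloor N/2\rfloor+1$ distinct AXp's, or of as many CXp's, can be verified in polynomial time. ∎

*Proof of Corollary 1.* Let $E$ be the edge set in the reduction, and put $t=N-k$. A point $\mathbf x\in\{0,1\}^N$ is true for (3) exactly when

$$\sum_{i\in\mathcal F}x_i+t\sum_{\{i,j\}\in E}x_ix_j\ \ge\ t.$$

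This proves the first claim.

For the second, suppose that an algorithm lists all $e$ explanations of one kind, for an input of size $s$, within $p(s+e)$ steps, where $p$ is a nondecreasing polynomial. Run it on the output of the reduction for $p(s+m)$ steps. If it halts, count its outputs. If it does not, then $e>m$. In both cases we learn whether $e>m$, which decides Vertex Cover in polynomial time. ∎
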